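# Tight Comparison and Algebraic Lower Bounds for Sampling-Based Colormaps

Claude

*Autonomous unpublished manuscript*

**Abstract—** A data-aware colormap is built from the values of frequency above $\tau$ and from a partition of the range into $v$ intervals of nearly equal probability. Both can be read off a sorted random sample. Sorting costs a logarithmic factor more than sampling. We show that no comparison algorithm avoids this factor, even if it is adaptive, randomized, and given its samples for free. Fix a relative error $\varepsilon\le 1/2$ and a failure probability $\delta\le1/2$. As $v\to\infty$, partitioning an atomless distribution takes
$$(1+o(1))\,\frac{v\ln v\,\log_2 v}{\varepsilon-\ln(1+\varepsilon)}$$
comparisons in the worst case. As $\tau\to0$, finding prominent values with a fixed frequency gap takes $\Theta(\tau^{-1}\log^2(1/\tau))$ comparisons, and we again determine the leading constant. For the partition problem with fixed $\varepsilon\le1/6$, the order $v\log^2v$ remains optimal for randomized algebraic computation trees, which have exact real arithmetic but no rounding or bit operations.

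## 1 Introduction

> Comparisons are odorous.
> — William Shakespeare, *Much Ado About Nothing*

A palette has few distinguishable colors, and a good colormap spends them where the data lie. The method of [1] does this with two routines. The first, `find-important`, detects values that occupy more than a $\tau$ fraction of the data. The second, `find-intervals`, cuts the remaining range into $v$ intervals, each of probability close to $1/v$ in relative terms. At constant accuracy and confidence they use $O(\tau^{-1}\log(1/\tau))$ and $O(v\log v)$ samples, however large the dataset is.

The samples must still be processed. Sorting them takes about $\tau^{-1}\log^2(1/\tau)$ and $v\log^2v$ steps, and there are good reasons to hope for less. The output of `find-intervals` names only $v-1$ samples, which takes $O(v\log v)$ bits. One of the two logarithms comes from a union bound, and an adaptive algorithm might direct its effort to the few places still in doubt. An algorithm might also examine a much larger sample coarsely, or compute with the values instead of ordering them.

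We show that none of these ideas lowers the order of the cost of finding the intervals. In the comparison model, they do not even lower the leading constant of either task. Specifically:

- We prove that $T$ comparisons are worth only $(1+o(1))T/\log_2M$ samples for resolving a distribution below the probability scale $1/M$ (Theorem 4.1).
- We determine the comparison cost of both tasks up to a factor $1+o(1)$, for fixed or slowly varying parameters. The routines of [1] attain it once their constants are tuned (Theorems 5.1 and 5.2).
- We prove that finding the intervals takes $\Theta(\varepsilon^{-2}v\log v\log(v/\delta))$ steps on a randomized algebraic computation tree, for $v^{-1/2}\le\varepsilon\le1/6$ and $\delta\le1/2$ (Theorem 5.5).

Section 2 reviews earlier work and Section 3 fixes the models. Section 4 converts comparisons into samples, and Section 5 proves the bounds. Section 6 applies them to finite datasets, and Section 7 concludes.

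## 2 Related Work

Choosing splitters from a sorted sample goes back to samplesort [7]. Chaudhuri, Motwani and Narasayya [5] analyze the sample size that makes every bucket of an equi-height histogram accurate. The closest lower bound is due to Yang, Harsh and Solomonik [16], who show that one round of parallel partitioning needs $\Omega(v\log v)$ samples. These results count samples. We know of no earlier bound above $\Omega(v\log v)$ on the work of a bounded-error algorithm at constant accuracy.

For algorithms that never err, Misra and Gries [13] prove that finding the values occurring more than $N/k$ times among $N$ takes $\Omega(N\log k)$ comparisons. Hu, Tao, Yang and Zhou [9] give tight comparison-based bounds for approximate splitters in external memory. Such bounds do not cover sampling algorithms, whose cost is independent of $N$. Randomized lower bounds are known for exact problems such as element distinctness [8, 11]. Braverman and Oshri [4] study a model in which each sample is compared just once, with a threshold. Like them, we finish by multiplying success probabilities over independent parts of the range.

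We borrow several other ideas. Testing two hypotheses at an intermediate parameter is due to Kiefer and Weiss [10]. Widely separated inputs have long been used to make tests depend only on order [14], and Milnor's bound was applied to computation trees by Ben-Or [2]. Lemma 5.6 combines that bound with the Laurent expansions and toric cycles of amoeba theory [6]. Lemma 5.7 adapts Stanley's transfer map [15].

## 3 Background

The input is a sequence $X_1,X_2,\dots$ of independent samples from an unknown distribution $\mathscr D$ on the line. Its CDF is $F$, and $p_r$ is the probability of the value $r$. Each task below must succeed with probability at least $1-\delta$.

- **Prominent$(\tau,\rho,\delta)$.** For any $\mathscr D$, output at most $1/(\rho\tau)$ samples. Their values must include every $r$ with $p_r>\tau$ and no $r$ with $p_r<\rho\tau$.
- **Intervals$(v,\varepsilon,\delta)$.** For any atomless $\mathscr D$, output $y_1,\dots,y_{v-1}$ with $F(y_i)-F(y_{i-1})\in[(1-\varepsilon)/v,(1+\varepsilon)/v]$ for $1\le i\le v$. Here $y_0=-\infty$ and $y_v=+\infty$.

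The paper [1] takes $\rho=1/8$ and $\varepsilon=1/20$. Its pseudocode leaves small gaps between intervals and omits the two tails. We ask for a partition, since its colormap uses contiguous intervals.

A *comparison algorithm* repeatedly picks two samples and learns which of $<,=,>$ holds. It outputs samples, and only comparisons are counted.

An *arithmetic algorithm* is an algebraic computation tree. Each step reads a sample, loads a real constant, applies $+,-,\times,\div$ to stored numbers, or branches on the sign of a stored number. It may output any stored numbers, and all steps are counted.

In both models, a randomized algorithm is a distribution over deterministic ones. Our lower bounds show that, for some $\mathscr D$, the algorithm halts within $T$ steps with probability at most $\delta+o(1)$. For $\delta\le1/2$, its worst-case cost then exceeds $T$, and its expected cost is at least $(1-\delta-o(1))T$.

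**Claim 3.1.** *Suppose an algorithm fails with probability at most $\delta$, but fails with probability at least $1-e^{-\delta A}$ conditioned on an event $E$. Then $\Pr[E]\le\delta+1/A$.*

*Proof.* We have $\Pr[E](1-e^{-\delta A})\le\delta$, and $1-e^{-x}\ge x/(1+x)$. □

All our exponents involve $\psi(t)=t-1-\ln t$, which satisfies
$$\psi(1+x)=x^2\int_0^1\frac{u\,du}{1+xu}.\tag{1}$$
We use the Chernoff bound in the following form. If $B$ is binomial with mean $m$, then $e^{-t\psi(m/t)}$ bounds $\Pr[B\ge t]$ for $t\ge m$, and bounds $\Pr[B\le t]$ for $0<t\le m$. We also need one result from topology.

**Theorem 3.2** (Milnor [12]). *If a subset of $\mathbb R^m$ is defined by polynomial equations of degree at most $k$, then the sum of its Betti numbers is at most $k(2k-1)^{m-1}$.*

## 4 From Comparisons to Samples

Call $\mathscr D$ *$M$-split* if it is the uniform mixture of distributions $\mathscr D_1,\dots,\mathscr D_M$ supported on disjoint intervals in increasing order. Write $X_a=Q(U_a)$, where $Q$ is the quantile function and the $U_a$ are independent and uniform on $(0,1)$. Divide $(0,1)$ into $M$ equal *windows*, and let $w(a)$ be the window of $U_a$.

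A sample becomes *exposed* when it is compared with another sample from its own window. Until then, only its window affects the run.

**Theorem 4.1.** *Fix $\gamma>0$. Suppose $\mathscr D$ is $M$-split and an algorithm makes at most $T$ comparisons, where $T\ge M$. With probability $1-o(1)$ as $M\to\infty$, at most $(1+\gamma)T/\log_2M$ samples are exposed. The $o(1)$ is uniform in $\mathscr D$, $T$ and the algorithm.*

*Proof.* Fix the coins. We may skip comparisons between samples already linked by a chain of equalities, since they reveal and expose nothing new.

Put $\ell=\log_2M$, $\lambda=\lceil\ell^2\rceil$ and $\theta=\lambda/M$. A comparison of $a$ and $b$ is *short* if $|U_a-U_b|\le\theta$. Let $k$ be the number of edges in a spanning forest of the graph of short comparisons. By Lemma 4.2 below, $k\le(1+\gamma/2)T/\ell$ with probability $1-o(1)$.

Consider a step that compares a sample $a$, not yet exposed, with $b$. Let $w^-$ be the highest window of an earlier partner found smaller than $a$, or $0$ if there is none. Let $w^+$ be the lowest window of an earlier partner found larger than $a$, or $M+1$ if there is none. Condition on the earlier answers, on all $U_c$ with $c\ne a$, and on $a$ being unexposed. The only constraint on $U_a$ is $w^-<w(a)<w^+$, so $w(a)$ is uniform on this range.

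We classify each exposed sample $a$ by its state at the moment of exposure.

1. *$w^+-w^->\lambda$.* Then $w(a)=w(b)$ has conditional probability at most $1/\lambda$. The expected number of such samples is at most $2T/\lambda$.
2. *$w^+-w^-\le\lambda$ and $w^-=0$.* Then $U_a\le\theta$. At most $2T$ samples are ever compared, and each is uniform when first used. The expected number of such samples is at most $2T\theta$.
3. *$w^+-w^-\le\lambda$ and $w^->0$.* Then $a$ has had a short comparison with a smaller sample. So $U_a$ is not the minimum of its component in the graph of short comparisons. There are at most $k$ such samples.

The first two expectations are $o(T/\ell)$, and Markov's inequality completes the proof. □

**Lemma 4.2.** *In this setting, $\Pr[k\ge(1+\gamma/2)T/\ell]\le2^{-\gamma T/4}$ for large $M$.*

*Proof.* The comparisons answered "$=$" are short and form a forest. Extend it to a spanning forest of the short comparisons. Describe a run with $k=t$ by the $t$ steps in this forest and by the string of answers, padded to length $T$. There are at most $\binom Tt3^t2^{T-t}$ descriptions.

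Each description determines $t$ pairs of samples that form a forest. Removing leaves one at a time shows that all these pairs are short with probability at most $(2\theta)^t$. Hence
$$\Pr[k=t]\le2^T(3e\theta T/t)^t.$$
For $t\ge(1+\gamma/2)T/\ell$, the base is at most $3e\theta\ell=2^{-(1-o(1))\ell}$. Summing the geometric series proves the lemma. □

**The tape simulation.** We apply Theorem 4.1 through an equivalent way of generating the run. Draw all the windows $w(a)$. Independently, prepare for each $j$ a *tape* of independent draws from $\mathscr D_j$.

A comparison across windows is answered from the windows alone. When a sample $a$ is first exposed, it receives the next unread entry of tape $w(a)$ as its value. At the end, unexposed outputs receive their values in the same way. This only defers random choices, so the law of the run and its output is unchanged.

Let $m_j$ be the number of entries read from tape $j$. With probability $1-o(1)$,
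$$\sum_jm_j\le(1+o(1))\frac{T}{\log_2M}+(\text{number of outputs}).\tag{2}$$

## 5 The Cost of Prominent Values and Intervals

### 5.1 Prominent values

Fix $\rho\in(0,1)$ and define
$$\mu=\frac{1-\rho}{\ln(1/\rho)}\in(\rho,1),\qquad\chi=\mu\,\psi(1/\mu)=\mu\,\psi(\rho/\mu).$$
The choice of $\mu$ makes the two expressions for $\chi$ equal.

**Theorem 5.1.** *Fix $\rho,\gamma\in(0,1)$, and set $S=\ln(1/(\tau\delta))/(\chi\tau)$. The following hold as $\tau\to0$, uniformly in $\delta\in(0,1)$.*

*(a) For every comparison algorithm for Prominent$(\tau,\rho,\delta)$, there is a distribution on which it halts within $(1-\gamma)S\log_2(1/\tau)$ comparisons with probability at most $\delta+o(1)$.*

*(b) The task is solved by sorting $(1+o(1))S$ samples. If $\ln(1/\delta)\le\tau^{-o(1)}$, this takes $(1+o(1))S\log_2(1/\tau)$ comparisons.*

*Proof of (a).* Put $L=\ln(1/(\tau\delta))$, $M=\lfloor1/(\tau\ln(1/\tau))\rfloor$, $x=\tau M$ and $\alpha=\gamma/2$. Then $x\to0$ and $\ln(1/x)=o(L)$.

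Choose $h_1,\dots,h_M$ independently. Each equals $h_+=1+x$ with probability $x$, equals $h_-=\rho(1-x)$ with probability $x$, and equals $\mu$ otherwise. Let $\mathscr D_j$ put mass $h_jx$ on $2j$ and the rest on $2j+1$. In the mixture, $p_{2j}=h_j\tau$. So $2j$ must be reported if $h_j=h_+$, and must be omitted if $h_j=h_-$. It suffices to bound the halting probability averaged over $h$.

Stop the algorithm at the stated budget and use the tape simulation. There are $o(S)$ outputs, so (2) gives $\sum_j m_j\le(1-\alpha)S$ with probability $1-o(1)$. Set
$$m=\lfloor(1-\alpha/2)S/M\rfloor=\lfloor(1-\alpha/2)L/(\chi x)\rfloor.$$
Since $1-\alpha\le(1-\alpha/2)^2$, at least $\alpha M/2$ windows then have $m_j\le m$.

Let $N_j$ count the value $2j$ among the first $m$ entries of tape $j$. By Chebyshev's inequality,
$$\Pr\big[|N_j-\mu xm|>L^{2/3}\big]\le2x+O(L^{-1/3})=o(1).$$
Call $j$ *ambiguous* if $m_j\le m$ and $|N_j-\mu xm|\le L^{2/3}$. By Markov's inequality, at least $\alpha M/4$ windows are ambiguous with probability $1-o(1)$. Let $E$ be the event that this holds and the algorithm halts within its budget.

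Condition on the coins, the windows, and the first $\max(m_j,m)$ entries of every tape. These data determine $E$ and the output. Given the coins and windows, they occur exactly when each tape starts with a specified string. Hence the $h_j$ remain independent.

For ambiguous $j$ and $h\in\{h_+,h_-\}$, the log-likelihood ratio of $h$ against $\mu$ is
$$N_j\ln\frac h\mu+(m-N_j)\ln\frac{1-hx}{1-\mu x}=-xm\,\mu\psi(h/\mu)+o(L)=-(1-\alpha/2+o(1))L.$$
Both likelihood ratios are below $1$, and both prior probabilities are $x=e^{-o(L)}$. So $h_+$ and $h_-$ each have posterior probability at least $q=e^{-(1-\alpha/3)L}$. Whether or not $2j$ is reported, that decision is wrong with probability at least $q$.

We have $Mq\ge x\delta\tau^{-\alpha/3}$. On $E$, the conditional success probability is therefore at most
$$(1-q)^{\alpha M/4}\le\exp(-\delta\tau^{-\alpha/4}).$$
Claim 3.1 gives $\Pr[E]\le\delta+o(1)$.

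*Proof of (b).* We use `find-important` with a new threshold. Sort $s=\lceil\ln(2/(\rho\tau\delta))/(\chi\tau)\rceil$ samples, and report the values that occur at least $t=\mu\tau s$ times. There are at most $1/(\mu\tau)$ of them.

The Chernoff bound $f(p)=e^{-sp}(esp/t)^t$ equals $e^{-\chi\tau s}$ at both $p=\tau$ and $p=\rho\tau$. So some value with $p_r>\tau$ is missed with probability at most $e^{-\chi\tau s}/\tau$.

For small $\tau$ we have $t-1\ge\rho\tau s$, so $f(p)/p$ increases on $(0,\rho\tau]$. Summing over the values with $0<p_r<\rho\tau$, one of them is reported with probability at most $e^{-\chi\tau s}/(\rho\tau)$. Values of mass zero almost surely do not repeat. The total error is at most $\delta$, and sorting and counting take $s\log_2s+O(s)$ comparisons. □

### 5.2 Intervals

A comparison algorithm behaves identically on all atomless distributions, so there is no hard distribution to construct. We show instead that too few exposed samples cannot hold the outputs in evenly spaced positions. Let $\kappa=\psi(1+\varepsilon)=\varepsilon-\ln(1+\varepsilon)$. By (1), $\varepsilon^2/3\le\kappa\le\varepsilon^2/2$ for $\varepsilon\le1/2$.

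**Theorem 5.2.** *Fix $\gamma\in(0,1)$, and set $L=\ln(v/\delta)$ and $S=vL/\kappa$. The following hold as $v\to\infty$, uniformly in $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$.*

*(a) On the uniform distribution, every comparison algorithm for Intervals$(v,\varepsilon,\delta)$ halts within $(1-\gamma)S\log_2v$ comparisons with probability at most $\delta+o(1)$.*

*(b) The task is solved by sorting $(1+o(1))S$ samples. If $1/\varepsilon$ and $\ln(1/\delta)$ are at most $v^{o(1)}$, this takes $(1+o(1))S\log_2v$ comparisons.*

*Proof of (a).* Put $M=\lfloor v/\ln v\rfloor$ and $\alpha=\gamma/2$. Stop the algorithm at the stated budget. By (2), $\sum_jm_j\le(1-\alpha)S$ with probability $1-o(1)$. Let $E$ be the event that this holds and the algorithm halts.

Condition on the coins, the windows, the numbers $m_j$, and the relative order of the entries read from each tape. These orders determine every answer. So, given the coins and windows, the conditioning says exactly that the first $m_j$ entries of each tape have a specified order.

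The order of independent uniform points is independent of their order statistics. Each window therefore still holds the order statistics of $m_j$ uniform points, independently of the other windows. Each output has a fixed window and rank.

Lemma 5.3 below and Claim 3.1 now give $\Pr[E]\le\max\{\delta/(1-p),\ \delta+v^{-\alpha/4}\}$ for every small fixed $p>0$ and all large $v$. This proves (a).

*Proof of (b).* We use `find-intervals` with block size $b=\lceil\ln(2v/\delta)/\kappa\rceil$. Sort $vb-1$ samples and output those of ranks $b,2b,\dots,(v-1)b$.

The mass of each interval is distributed as $G/(G+G')$, for independent gamma variables of shapes $b$ and $(v-1)b$. Let $u=(1\pm\varepsilon)/v$ and $\lambda=(u-1/v)/(u(1-u))$. By Markov's inequality, the mass lies beyond $u$ with probability at most
$$\mathbf E\,e^{\lambda((1-u)G-uG')}=(vu)^b\Big(\frac{1-u}{1-1/v}\Big)^{(v-1)b}\le e^{-b\psi(vu)}.$$
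By (1), $\psi(1-\varepsilon)\ge\kappa$. A union bound gives failure probability at most $2ve^{-b\kappa}\le\delta$. □

**Lemma 5.3.** *Fix $\alpha\in(0,1)$ and $p\in(0,\alpha/32)$, and let $v$ be large. Divide $[0,v]$ into $M=\lfloor v/\ln v\rfloor$ equal windows. Place $m_j$ independent uniform points in window $j$, where $\sum_jm_j\le(1-\alpha)S$. Let $y_1,\dots,y_{v-1}$ be points of prescribed windows and ranks, and put $y_0=0$ and $y_v=v$. Then all the gaps $Z_i=y_i-y_{i-1}$ lie in $[1-\varepsilon,1+\varepsilon]$ with probability at most $\max\{p,\exp(-\delta v^{\alpha/4})\}$.*

*Proof.* Assume the success probability exceeds $p$. Put $K=v/M$, $a=1+\varepsilon$ and $\eta=p^2$. A gap with $1<i<v$ is *inner* if its endpoints share a window. In that case, let $b_i$ be the difference of their ranks. At most $M+1$ gaps are not inner, and $\sum b_i\le(1-\alpha)S$.

*Finding weakly supported gaps.* In an outcome $(z_1,\dots,z_v)$ of the gaps, call an inner gap *typical* if $\Pr[Z_i\ge z_i]\ge\eta$. Each inner gap is atypical with probability at most $\eta$. So more than $pv$ are atypical with probability at most $p$. We can therefore fix a successful outcome $z$ with at most $pv$ atypical inner gaps.

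Give gap $i$ the weight $\varphi(z_i)$, where $\varphi(z)=1+(\varepsilon/\kappa)(z-1)$. The weights sum to $v$, and each is at most $4$. Call a typical gap *cheap* if
$$b_i\le(1-\alpha/2)(L/\kappa)\,\varphi(z_i).$$
The typical gaps that are not cheap have total weight at most $(1-\alpha)v/(1-\alpha/2)\le(1-\alpha/2)v$. So the number of cheap gaps is at least $\alpha v/8-pv-M-1\ge\alpha v/16$. Since every $z_i\ge1/2$, a window has at most $2K$ inner gaps. Thus at least $\alpha M/32$ windows contain a cheap gap.

*Stretching a cheap gap.* Write $Z_i=KG/(G+G')$, where $G$ and $G'$ are independent gamma variables and $G$ has shape $b_i$. Set
$$t=\frac{a/(K-a)}{z_i/(K-z_i)}=1+\frac K{K-a}\Big(\frac a{z_i}-1\Big)\in[1,4].$$
Let $P'$ be the law in which the scale of $G$ is multiplied by $t$. Then $P'[Z_i\ge a]=\Pr[Z_i\ge z_i]\ge\eta$.

The log-likelihood ratio of $P'$ against the true law is $(1-1/t)G-b_i\ln t$. Under $P'$, its mean is $H=b_i\psi(t)$. Its variance is $b_i(t-1)^2$, which is at most $8H$ by (1). By Chebyshev's inequality, it exceeds $H+4\sqrt{H/\eta}$ with $P'$-probability at most $\eta/2$. Therefore
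$$\Pr[Z_i>a]\ge(\eta/2)\exp\big(-H-4\sqrt{H/\eta}\big).$$
By (1), $\psi(1+x)/x^2$ is decreasing. Together with cheapness and Claim 5.4 below, this gives
$$H\le\Big(\frac K{K-a}\Big)^2b_i\,\psi(a/z_i)\le(1-\alpha/2+o(1))L.$$
So each cheap gap is too long with probability at least $q=e^{-(1-\alpha/3)L}$.

Gaps inside different windows are independent, and $Mq\ge\delta v^{\alpha/3}/K$. The success probability is thus at most $(1-q)^{\alpha M/32}\le\exp(-\delta v^{\alpha/4})$. □

**Claim 5.4.** *For $0<z\le a$, we have $\varphi(z)\psi(a/z)\le\kappa$.*

*Proof.* The case $z=a$ is trivial. For $0<u<1$, let $h(u)=\psi(1/u)$. Then $h'=-(1-u)/u^2$ and $h''=(2-u)/u^3$. Since $\ln u\le u-1$, we have $h\le(1-u)^2/u$. Hence $hh''\le2(h')^2$, which means that $1/h$ is convex. So $1/\psi(a/z)$ is convex on $(0,a)$ and lies above its tangent at $z=1$. That tangent is $\varphi(z)/\kappa$. □

### 5.3 Intervals with real arithmetic

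A single arithmetic test can involve every sample, so Theorem 4.1 no longer applies. We replace it with a count of the regions into which a computation divides its inputs.

**Theorem 5.5.** *There is a constant $c>0$ such that the following holds as $v\to\infty$, uniformly in $\varepsilon\in[v^{-1/2},1/6]$ and $\delta\in(0,1)$. For every arithmetic algorithm for Intervals$(v,\varepsilon,\delta)$, there is an atomless distribution on which it halts within*
$$T=\lfloor c\,\varepsilon^{-2}v\ln v\,\ln(v/\delta)\rfloor$$
*steps with probability at most $\delta+o(1)$. Conversely, $O(T)$ steps suffice.*

*Proof.* For the upper bound, find the ranks in Theorem 5.2(b) by recursive linear-time selection [3]. This takes $O(S\log v)$ steps.

For the lower bound, cut the tree at depth $T$. After renaming, it reads only $X_1,\dots,X_T$. Write $L=\ln(v/\delta)$. The constants hidden in $O(\cdot)$ below do not depend on $c$.

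**Step 1: a limiting run.** Let $X_a=\exp(\exp(\beta U_a))$, with CDF $F_\beta$, and let $\beta\to\infty$. Fix the coins and a vector $U\in(0,1)^T$ with distinct coordinates.

Order exponent vectors lexicographically, giving priority to indices with larger $U_a$. If $\nu'$ is smaller than $\nu$ in this order, then $X^{\nu'}/X^\nu\to0$. So every nonzero polynomial in $X$ is asymptotic to its leading term.

Along a path of the tree, write each stored number as a quotient of two polynomials. All these polynomials are computed by a division-free circuit with $O(T)$ gates. (A path that divides by the zero function counts as not halting.) For large $\beta$ the run follows a fixed path. It takes a zero branch only if the tested function is identically zero, so at most $2^T$ paths occur as $U$ varies.

Each nonzero output $y_i$ is asymptotic to $d_iX^{\nu_i}$, for a real $d_i$ and an integer vector $\nu_i$. If $\nu_i\ne0$, let $a_i$ be the index in its support with the largest $U_a$. If $d_i$ and the exponent of $X_{a_i}$ are both positive, then $F_\beta(y_i)\to U_{a_i}$. In all other cases, $F_\beta(y_i)\to0$.

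Call this path, with these limiting positions, the *limiting run*. If it halts and fails, then the true run fails for all large $\beta$. By Fatou's lemma, this has probability at most $\delta$. By dominated convergence, it suffices to show that the limiting run halts with probability at most $\delta+o(1)$.

**Step 2: cells.** For a halting path, let $f$ be the product of all nonzero numerators and denominators on it. It has a circuit with $O(T)$ gates.

The leading monomial of $f$ determines that of every factor. To see this, suppose $U$ and $U'$ give $f$ the same leading monomial. In the order of $U$, the $U$-leading monomial of each factor is at least its $U'$-leading monomial. The products agree, so equality holds for every factor. In particular, if $U$ follows the path, so does $U'$.

A *cell* is the set of $U$ with a given halting path, a given leading monomial of $f$, and given indices $a_i$. By Lemma 5.6 below, there are at most $2^T\cdot2^{O(T)}\cdot T^v=2^{O(T)}$ cells. Here we used $v\log T=o(T)$.

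Every cell is defined by constraints of the form
$$U_b<\max_{a\in A}U_a.\tag{3}$$
Indeed, $\nu$ beats $\nu'$ exactly when $A=\{a:\nu_a>\nu'_a\}$ is nonempty and (3) holds for every $b$ with $\nu_b<\nu'_b$. Specifying $a_i$ adds constraints with $A=\{a_i\}$.

**Step 3: few constraints are tight.** Use $M=\lfloor\sqrt v\rfloor$ windows. Call $b$ *tight* if, for some constraint (3) of the cell, $U_b$ and $\max_{a\in A}U_a$ share a window. By Lemma 5.7 below and a union bound over cells and index sets, at least $k$ indices are tight with probability at most $2^{O(T)}M^{-k}$. So with probability $1-o(1)$, the limiting run either does not halt or has $O(T/\ln v)$ tight indices. Let $E$ be the event that it halts with at most this many.

Condition on the coins, the cell and all the windows $w(a)$, within $E$. If some output has limiting position $0$, failure is certain. So assume that output $i$ has position $U_{a_i}$ for every $i$.

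Each constraint now either holds automatically or reduces to a constraint (3) inside one window, with $b$ tight. Hence $U$ is uniform on a product $\prod_jC_j$, where $C_j$ involves only the coordinates in window $j$.

Call an index *movable* if it is tight or is one of the $a_i$. Let $m_j$ count the movable indices in window $j$. For large $v$,
$$\sum_jm_j=O(c\,vL/\varepsilon^2).\tag{4}$$

**Step 4: moving points down.** Rescale so that a window is $[0,K]$, with $K=v/M\ge1/\varepsilon$. Call it *good* if its outputs cut it into pieces of length at most $1+\varepsilon$, and all pieces but the first and last have length at least $1-\varepsilon$. Success requires every window to be good.

Put $\xi=3\varepsilon\le1/2$, $n=\lfloor K/3\rfloor-1$ and $\sigma_t=[3t,3t+3]$. For $1\le t\le n$, let $\pi_t$ be the increasing bijection of the window that has slope $1-\xi$ on $\sigma_{t-1}$, has slope $1+\xi$ on $\sigma_t$, and is the identity elsewhere. Note that $\pi_t(u)\le u$. Apply $\pi_t$ to the movable coordinates and leave the others fixed.

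This injective map sends $C_j$ into itself. If $U_b<U_a$ witnesses a constraint, then $b$ is movable. Its new position $\pi_t(U_b)$ is below both $\pi_t(U_a)$ and $U_a$.

The map also sends good configurations to bad ones. In a good configuration, $\sigma_t$ contains two consecutive outputs. Their distance becomes at least $(1+3\varepsilon)(1-\varepsilon)>1+\varepsilon$.

Let $J_t$ be the Jacobian, which is the product of $\pi_t'$ over the movable coordinates. Within $C_j$, we have shown that $\mathrm{vol}(\text{bad})\ge\int_{\text{good}}J_t$ for each $t$. Average with weights $t/W$, where $W=n(n+1)/2$. The inequality of arithmetic and geometric means gives
$$\mathrm{vol}(\text{bad})\ge\int_{\text{good}}\exp\Big(\sum_t\frac tW\ln J_t\Big).$$
A movable coordinate in $\sigma_t$, for $0\le t\le n$, contributes to the exponent at least
$$\frac{t\ln(1+\xi)+(t+1)\ln(1-\xi)}W\ge-\frac{2(n\xi^2+\xi)}W\ge-O(\varepsilon^2/K).$$
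The last step uses $K\ge1/\varepsilon$. Other coordinates contribute zero. So window $j$ is bad with probability at least $\frac12\exp(-O(\varepsilon^2m_j/K))$.

By (4), at least half the windows have $m_j=O(cKL/\varepsilon^2)$. For small enough $c$, each of them is bad with probability at least $\frac12e^{-L/4}$. By independence, the conditional success probability is at most
$$\exp(-Me^{-L/4}/4)\le\exp(-\delta v^{1/4}/8).$$
Claim 3.1 gives $\Pr[E]\le\delta+o(1)$. □

**Lemma 5.6.** *Let $f\ne0$ be a polynomial in $n$ variables, computed by a division-free circuit with $g$ gates. Over all $n!$ lexicographic orders, $f$ has at most $2^{O(n+g)}$ distinct leading monomials.*

*Proof.* Let $V=\{x\in\mathbb C^n:x_1\cdots x_nf(x)\ne0\}$. Introduce a variable for each gate, for each partial product of $x_1\cdots x_nf$, and for the inverse of the full product. This makes $V$ homeomorphic to a subset of $\mathbb R^{O(n+g)}$ defined by equations of degree at most two. By Theorem 3.2, its $n$th Betti number is at most $2^{O(n+g)}$.

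Write $f=\sum c_\nu x^\nu$. For each leading exponent $\nu$, choose radii $r_1,\dots,r_n$ with $|c_\nu|r^\nu>\sum_{\nu'\ne\nu}|c_{\nu'}|r^{\nu'}$. Rapidly growing radii as in Step 1 will do. The torus $\Gamma_\nu=\{x:|x_a|=r_a\text{ for all }a\}$ then lies in $V$.

For each leading exponent $\nu'$, the holomorphic $n$-form
$$\omega_{\nu'}=\frac{x^{\nu'}}{f}\,\frac{dx_1}{x_1}\wedge\dots\wedge\frac{dx_n}{x_n}$$
is closed on $V$. Its integral over $\Gamma_\nu$ is $(2\pi i)^n$ times the constant term of the uniformly convergent series
$$c_\nu^{-1}x^{\nu'-\nu}\sum_{k\ge0}\Big(1-\frac f{c_\nu x^\nu}\Big)^k.$$
Take an order in which $\nu$ leads. Every exponent inside the parentheses is lexicographically negative, and so is $\nu'-\nu$ unless $\nu'=\nu$. The integral is therefore nonzero exactly when $\nu'=\nu$. So the tori are linearly independent in $H_n(V;\mathbb C)$, which bounds their number. □

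**Lemma 5.7.** *Let $C\subseteq(0,1)^T$ be defined by constraints (3). For any $k$ fixed indices, the set of $U\in C$ at which all of them are tight has volume at most $M^{-k}$.*

*Proof.* Let $g_b(U)$ be the minimum of the right-hand sides of the constraints on $b$, or $1$ if there are none. Define $\Psi:C\to(0,1)^T$ by $\Psi(U)_b=g_b(U)-U_b$. If $b$ is tight, then $\Psi(U)_b<1/M$. It suffices to show that $\Psi$ is injective and preserves volume.

On the part of $C$ where the coordinates have a fixed order, $g_b$ is either $1$ or a fixed coordinate larger than $U_b$. So $\Psi$ is affine there, with a triangular matrix of determinant $\pm1$.

Suppose $\Psi(U)=\Psi(U')$ with $U\ne U'$. Among the indices where they differ, choose $b$ maximizing $\max(U_b,U'_b)$, and say $u=U_b>U'_b$. Raising all coordinates below $u$ to $u$ makes the two vectors equal. This operation commutes with minima and maxima, so $\max(g_b(U),u)=\max(g_b(U'),u)$. Since $g_b(U)>u$, we get $g_b(U)=g_b(U')$. Then $U_b=U'_b$, a contradiction. □

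## 6 Results for Finite Datasets

In [1], the distribution is given by the frequencies in a dataset. Our lower bounds apply in that setting once the dataset is a large enough constant times the sample size.

**Corollary 6.1.** *Fix $\gamma,\rho\in(0,1)$ and $\varepsilon<1/2$ (or $\varepsilon<1/6$ for Theorem 5.5), and let $\delta\le1/2$. Consider algorithms that have random access to an array of $N$ values and whose guarantees refer to frequencies in the array. There is a constant $C$ for which the following hold, with a hard array in place of a hard distribution.*

- *The lower bound of Theorem 5.1 holds if $N\ge C\tau^{-1}\ln(1/(\tau\delta))$.*
- *The lower bounds of Theorems 5.2 and 5.5 (the latter with a smaller $c$) hold for arrays of distinct values if $N\ge Cv\ln(v/\delta)$.*

*Proof.* Fill the array with independent samples from $\mathscr D$.

For intervals, fix $\varepsilon'>\varepsilon$ and let $\varepsilon''=(\varepsilon+\varepsilon')/2$. Take a grid of $O(v)$ quantiles with mesh at most $(\varepsilon'-\varepsilon)/(4v)$. An interval of mass above $(1+\varepsilon')/v$ contains a grid interval of mass above $(1+\varepsilon'')/v$. An interval of mass below $(1-\varepsilon')/v$ lies in a grid interval of mass below $(1-\varepsilon'')/v$.

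Apply the Chernoff bound to the $O(v^2)$ grid intervals. For large $C$, except with probability $\delta/v$, every interval with array frequency in $(1\pm\varepsilon)/v$ has mass in $(1\pm\varepsilon')/v$. So the algorithm solves Intervals$(v,\varepsilon',\delta+\delta/v)$. Take $\varepsilon'$ close to $\varepsilon$, apply the theorem, and average over the array.

For prominent values, fix a small $\eta>0$. Use the distributions in the proof of Theorem 5.1 with $\tau'=\tau/(1-\eta)$ and $\rho'=\rho(1-\eta)/(1+\eta)$. All their atoms have mass $\Omega(\tau)$. So, except with probability $\tau\delta$, all array frequencies are within a factor $1\pm\eta$ of these masses. The algorithm then solves Prominent$(\tau',\rho',\delta+\tau\delta)$ on those distributions, which is all that the proof uses. Take $\eta$ small and average again. □

Table 1 evaluates our bounds at the accuracies chosen in [1].

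| Task | Model | Optimal worst-case cost |
|---|---|---|
| Prominent values, $\rho=1/8$ | comparisons | $(4.65\ldots+o(1))\,\tau^{-1}\ln(1/\tau)\log_2(1/\tau)$ |
| Intervals, $\varepsilon=1/20$ | comparisons | $(826.5\ldots+o(1))\,v\ln v\log_2v$ |
| Intervals, $\varepsilon=1/20$ | real arithmetic | $\Theta(v\log^2v)$ |

*Table 1. Asymptotic costs of the tasks of Section 3 for fixed $\delta\le1/2$. The first row is attained with the reporting threshold $\mu\tau s\approx0.421\,\tau s$, in place of the threshold $\tau s/2$ of [1].*

## 7 Conclusion

In the comparison model, sampling and sorting is asymptotically optimal for both ingredients of the colormap, including the leading constant, when the accuracy and confidence are fixed. For the intervals with $v^{-1/2}\le\varepsilon\le1/6$, exact real arithmetic saves at most a constant factor.

A larger saving must come from a weaker guarantee, from assumptions on the data, or from operations outside these models. Hashing and radix sorting of fixed-precision numbers are such operations, and the hard distributions of Theorem 5.5 have an enormous dynamic range. We leave open the leading constant in the arithmetic model, and whether arithmetic can speed up the search for prominent values.
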